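# Concentration and Relative Stability of Bayes Density Estimates in $L_1$

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider an arbitrary prior on the densities on $R^d$. Let $f_n$ be the posterior mean after $n$ observations, let $\bar f_n=(f_1+\dots+f_n)/n$, and let $J_n$ and $\bar J_n$ be their $L_1$ errors. We prove an exponential inequality for all Lipschitz functionals of $\bar f_n$. It is uniform over all priors and requires a weak peak and tail condition on the true density $f$. Consequently, for prior-almost every $f$ with $\int f^{1+a}<\infty$ and $\int|x|^af<\infty$ for some $a>0$,

$$\frac{\bar J_n}{E_f\bar J_n}\to1\quad\text{almost surely, provided that}\quad\frac{\sqrt n\,E_f\bar J_n}{\log^4n}\to\infty .$$

For almost every such $f$, $J_n/E_fJ_n\to1$ in probability outside a set of sample sizes of density zero, provided that $\sqrt n\,E_fJ_n/\log^{3/2}n\to\infty$. We determine, up to a logarithm, the worst possible fluctuation of Lipschitz functionals of $f_n$, averaged over the sample size. Neither the exceptional sample sizes nor the condition on $f$ can be omitted. We also give an inequality for estimates that do not come from a prior.

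## 1. Introduction

Let $X_1,X_2,\ldots$ be iid with density $f$ on $R^d$, and write $P_f$ and $E_f$ for probability and expectation with $f$ held fixed. A sequence of density estimates is *relatively stable* at $f$ if its $L_1$ error, divided by the expected $L_1$ error, tends to one in probability. It is *strongly relatively stable* if this happens almost surely. The notion goes back to Abou-Jaoude (1977). When it holds, the risk describes the error made on the sample at hand.

Devroye (1988) proved that the $L_1$ error $J$ of a kernel estimate with a nonnegative kernel satisfies

$$P_f(|J-E_fJ|>\varepsilon r)\le2\exp(-\varepsilon^2nr^2/32)\tag{1}$$

for all $f$ and all $\varepsilon,r>0$. Relative stability follows whenever the risk decreases more slowly than $1/\sqrt n$. He regarded this as typical of nonparametric estimates, and explained it by their local character. His proof rests on the fact that one observation moves the estimate by $O(1/n)$.

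We show that the phenomenon needs neither locality nor bounded influence. Let $\Pi$ be any Borel probability measure on the set of densities in $L_1$, and let $P$ and $E$ refer to the experiment in which $f$ is first drawn from $\Pi$. The *Bayes estimate* and the *averaged Bayes estimate* are

$$f_n=E(f\mid X_1,\ldots,X_n),\qquad \bar f_n=\frac1n\sum_{t=1}^nf_t ,$$

with errors $J_n=\int|f_n-f|$ and $\bar J_n=\int|\bar f_n-f|$. The second is the progressive mixture rule of Barron (1987), used by Yang and Barron (1999) to attain minimax rates over general classes. These estimates need not be linear or local, and one observation can change them drastically. Nor do they minimize the posterior $L_1$ loss.

Earlier results on the fluctuation of the error use the form of the estimate. See Giné, Mason and Zaitsev (2003) for kernel estimates, and Groeneboom, Hooghiemstra and Lopuhaä (1999) for Grenander's estimate. Chatterjee (2014) and van de Geer and Wainwright (2017) treat estimates defined by convex minimization.

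For general priors, Doob (1949) proved consistency at almost every parameter. Rate theorems such as those of Ghosal, Ghosh and van der Vaart (2000) bound the error from above, but do not say that it is close to its mean. Closer to our subject, Cox (1993) and Freedman (1999) found the fluctuations of the squared error for Gaussian priors in Gaussian models, where the posterior mean is linear. Barbier and Panchenko (2022) proved concentration of overlaps in a slightly perturbed model, assuming a product prior, symmetry between coordinates and concentration of the free energy. Our main theorems assume nothing about the prior. They concern every Lipschitz functional of the estimate, on the scale of the $L_1$ risk at the individual density.

The proof compares two samples that differ in a small fraction of their points but are steered toward different values of the functional. Either sample can be simulated from a slight extension of the other, with little further information about $f$. The two posterior means are therefore close unless a slight extension of the sample moves the posterior mean a lot. A martingale cannot make such moves often.

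## 2. Main Results

Throughout, $n\ge3$, $\|g\|=\int|g|$, and $u$ is the density proportional to $(1+|x|)^{-d-1}$. For $b\ge1$, let

$$F_b=\Big\{\text{densities } f:\ \int f\,(f/u)^{1/b}\le b\Big\}.$$

These classes increase with $b$, and we call $f$ *regular* if it belongs to one of them. By the Cauchy–Schwarz and Jensen inequalities, $f$ is regular if $\int f^{1+a}<\infty$ and $\int|x|^af<\infty$ for some $a>0$. The letters $C$ and $c$ denote positive constants that depend at most on $b$.

A *Lipschitz functional* is a function $\Phi$ on densities with $|\Phi(g)-\Phi(g')|\le\|g-g'\|$. It may depend measurably on $f$. The main example is $\Phi(g)=\|g-f\|$.

**Theorem 1.** *For every prior, every Lipschitz functional $\Phi$, and all $r>0$, $0<\varepsilon\le1$,*

$$P\Big(f\in F_b,\ E_f\bar J_n\le r,\ |\Phi(\bar f_n)-E_f\Phi(\bar f_n)|>\varepsilon r\Big)\le4\exp\Big(-\frac{c\,\varepsilon^6nr^2}{\log^7n}\Big).$$

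The prior need not be carried by $F_b$. For fixed $\varepsilon$, the exponent has the same order as in (1), apart from the logarithm. We do not claim that the powers 6 and 7 are best possible.

**Theorem 2.** *For every prior $\Pi$ and $\Pi$-almost every regular $f$, the following holds. If $\sqrt n\,E_f\bar J_n/\log^4n\to\infty$, then $\bar f_n$ is strongly relatively stable at $f$, and*

$$\frac{\bar J_n}{E_f\bar J_n}=1+O\Big(\Big(\frac{\log^4n}{\sqrt n\,E_f\bar J_n}\Big)^{1/3}\Big)\quad P_f\text{-almost surely.}$$

We turn to $f_n$ itself. For any density estimate $g$, define its *fluctuation* at $f$ by

$$\Delta(g,f)=\sup_\Phi E_f|\Phi(g)-E_f\Phi(g)|,$$

where the supremum is over all Lipschitz functionals. Since $L_1$ is separable, a fixed countable family of functionals suffices. Thus $\Delta$ is measurable in $f$, and nearly extremal functionals can be chosen measurably.

**Theorem 3.** *If $\Pi(F_b)=1$, then for all integers $1\le\ell\le n$,*

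$$E\,\Delta(f_n,f)\le4E\|f_{n+\ell}-f_n\|+C\,\frac{\sqrt{n\log n}}{\ell}.$$

So the posterior mean can fluctuate widely only at sample sizes where it is about to change quickly. Such sample sizes are rare.

**Theorem 4.** *For every prior, every integer $N\ge3$, and all $r\ge N^{-1/2}$, $v>0$,*

$$\Pi\Big(f\in F_b:\ \frac1N\sum_{n=N}^{2N-1}\Delta(f_n,f)\,I_{[E_fJ_n\le r]}>C\,r^{2/3}N^{-1/6}\sqrt{\log N}+v\Big)\le e^{-Nv^2/8}.$$

**Theorem 5.** *For every prior $\Pi$ and $\Pi$-almost every regular $f$, the following holds. If $\sqrt n\,E_fJ_n/\log^{3/2}n\to\infty$, then there is a set of integers of asymptotic density one, depending on $f$, along which*

$$E_f\Big|\frac{J_n}{E_fJ_n}-1\Big|\to0 .$$

For a kernel estimate with a nonnegative kernel, $\Delta$ is $O(n^{-1/2})$. We will see in Theorem 7 that for Bayes estimates the larger order $r^{2/3}n^{-1/6}$ is attained. We do not know whether it is attained by the particular functional $\|g-f\|$.

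As an example, take the logistic Gaussian prior (Leonard, 1978) given by $f=e^W/\int_0^1e^W$ on $[0,1]$, where $W$ is Brownian motion. These densities are regular. We check at the end of Sect. 4 that every sequence of estimates has risk at least $n^{-2/5}$ for almost every $f$ and all large $n$. For this prior, the conclusions of Theorems 2 and 5 therefore hold at almost every $f$ without further conditions.

## 3. Some Lemmas

We write $Z^t=(Z_1,\ldots,Z_t)$, and $D$ for the Kullback–Leibler divergence. For densities, $\|g-g'\|^2\le2D(g\|g')$ (Pinsker's inequality) and $\int(\sqrt g-\sqrt{g'})^2\le D(g\|g')$.

A *tilted model of cost $H$* consists of a random parameter $\omega$, a density $f=f_\omega\in F_b$, and a law $P_\omega$ on sequences, such that $E\,D(P_\omega\|P_f)\le H$. Given $\omega$, let $Y=(Y_1,Y_2,\ldots)$ have law $P_\omega$. Let $\rho_if$ be the conditional density of $Y_i$ given $(\omega,Y^{i-1})$, and put $h_i=D(\rho_if\|f)$. By the chain rule,

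$$E\sum_ih_i\le H.\tag{2}$$

Fix $0<\delta\le1$ and put $\eta=\delta/16$. The *$\delta$-coupling* generates pairs $(X_i,Y_i)$ in turn. Given $\omega$ and the earlier pairs, $(X_i,Y_i)$ has an absolutely continuous part with density $\Gamma_i(x,y)f(x)f(y)$, where

$$\Gamma_i(x,y)=\rho_i(y)-(1-\eta)\min(\rho_i(x),\rho_i(y))=\eta\rho_i(y)+(1-\eta)(\rho_i(y)-\rho_i(x))_+ .$$

It also has a part on the diagonal, with density $(1-\eta)f(x)\int\min(\rho_i(x),\rho_i(y))f(y)\,dy$. The two marginals are $f$ and $\rho_if$. Hence, given $\omega$, $X$ has law $P_f$ and $Y$ has law $P_\omega$.

Obtaining concentration from a sequential coupling is an idea of Marton (1986). Resampling a fraction $\eta$ of the points is suggested by reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013). The first lemma uses rejection sampling to save information, in the spirit of Harsha et al. (2010).

**Lemma 1.** *Consider the $\delta$-coupling of a tilted model of cost $H\ge1$. Let $(Z,Z')$ be $(X,Y)$ or $(Y,X)$, and let $1\le t\le n$. Let $\xi=(\xi_1,\ldots,\xi_t)$ be iid Bernoulli $(\delta/8)$ variables, independent of $(\omega,Z)$, with sum $B$. From $(\omega,\xi,Z^{t+B})$ and independent randomization, one can construct $Z^*=(Z^*_1,\ldots,Z^*_t)$ such that $(\omega,Z^t,Z^*)$ is distributed as $(\omega,Z^t,Z'^t)$, and*

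$$E\,D\big(\mathcal L(Z^*\mid\omega,\xi,Z)\,\big\|\,Q\big)\le\frac{CH\log n}{\delta}.$$

*Here $Q$ is a probability measure determined by $n$, $\xi$ and $Z^{t+B}$, through a rule that does not depend on the model.*

*Proof of Lemma 1.* The law of the $i$-th pair depends on the earlier pairs only through $Y^{i-1}$, and its first marginal is $f$. So, given $(\omega,Z^t,Z'^{i-1})$, the point $Z_i'$ has a subdensity $\lambda_if$ and equals $Z_i$ with the remaining probability. Here

$$\lambda_i=\Gamma_i(X_i,\cdot)\le\rho_i\ \text{ if }Z=X,\qquad\lambda_i=\Gamma_i(\cdot,Y_i)/\rho_i(Y_i)\le1\ \text{ if }Z=Y.$$

We have

$$\Big(\sqrt{\Gamma_i(x,y)}-\sqrt{\eta\rho_i(y)}\Big)^2\le\frac{(\rho_i(y)-\rho_i(x))_+^2}{4\eta\rho_i(y)}\le\frac1\eta\Big(\sqrt{\rho_i(y)}-\sqrt{\rho_i(x)}\Big)_+^2 .$$

The integral of the right side against $f(x)f(y)$ is $\eta^{-1}$ times the variance of $\sqrt{\rho_i}$ under $f$, and is thus at most $h_i/\eta$. When $Z=Y$, this gives

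$$E\int(\sqrt{\lambda_i}-\sqrt\eta)^2f\le\frac{3Eh_i}{\eta}.\tag{3}$$

When $Z=X$, the left side of (3) is at most $E(2h_i/\eta+2\eta h_i)$, so (3) holds again.

We generate $Z_1^*,\ldots,Z_t^*$ in turn, computing $\lambda_i$ with $Z^*$ in place of $Z'$. At step $i$, the first unused point is $Z_j$, where $j=t+1+\xi_1+\dots+\xi_{i-1}$. Given $\omega$, $Z^{j-1}$ and the earlier steps, it has density $\kappa_if$, where $\kappa_i=1$ if $Z=X$ and $\kappa_i=\rho_j$ if $Z=Y$. Put $\beta_i=\int\min(\lambda_i,2\eta\kappa_i)f\le1/8$. Step $i$ has two stages.

(a) If $\xi_i=1$, accept $Z_j$ as $Z_i^*$ with probability $\alpha_i(Z_j)$, where $\alpha_i=\min(1,\lambda_i/(2\eta\kappa_i))$.

(b) If no point was accepted, draw $Z_i^*$ from the subdensity $\nu_i=(\lambda_i-2\eta\kappa_i)_+f/(1-\beta_i)$, and set $Z_i^*=Z_i$ with the remaining probability.

Stage (b) is legitimate because $\int\lambda_if\le1$. Since $P(\xi_i=1)=2\eta$, the two stages contribute the subdensities $\min(\lambda_i,2\eta\kappa_i)f$ and $(\lambda_i-2\eta\kappa_i)_+f$. These add up to $\lambda_if$, so $Z^*$ has the required law.

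Let $Q$ be the law of the output when $\alpha_i$ is replaced by $1/2$ and $\nu_i$ by $u/(2n)$. By the chain rule and data processing, it suffices to add the expected divergences of the individual stages. Put

$$e_i=\int(\sqrt{\lambda_i}-\sqrt{\eta\kappa_i})^2f .$$

For $z\ge0$,

$$(\min(1,z-1))^2\le6(\sqrt z-1)^2,\qquad(z-2)_+\le2(\sqrt z-1)^2.\tag{4}$$

The divergence of Bernoulli $(\alpha)$ from Bernoulli $(1/2)$ is at most $(2\alpha-1)^2$. By (4) with $z=\lambda_i/(\eta\kappa_i)$, stage (a) costs at most $2\eta\int(2\alpha_i-1)^2\kappa_if\le12e_i$.

If stage (b) is reached, it costs at most $\int\nu_i\log(2n\nu_i/u)+1/n$. Applying $\log y\le y$ with $y=f(f/u)^{1/b}/(2n\nu_i)$ gives

$$\int\nu_i\log\frac fu\le b\int\nu_i\log\frac{2n\nu_i}{f}+\frac{b^2}{2n}.$$

The stage is reached with probability $1-\beta_i$, and $\nu_i\le2\lambda_if$. Its contribution is therefore at most

$$(1+b)\int(\lambda_i-2\eta\kappa_i)_+\log(4n\lambda_i)\,f+\frac{2b^2}n\le(1+b)\big(2e_i\log(11n)+h_i\big)+\frac{2b^2}{n}.$$

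Here we used (4), the bound $\lambda_i\le\max(1,\rho_i)$, and $\rho\log_+(\rho/e)\le\rho\log\rho-\rho+1$.

Finally, $\xi_i$ is independent of $(f,\kappa_i)$, and each $Z_j$ is offered at most once. By (2) and (3),

$$E\sum_ie_i\le\frac{6H}\eta+E\sum_i\xi_i\int(\sqrt{\kappa_i}-1)^2f\le\frac{6H}{\eta}+H.$$

Summing the costs over $i\le t$ proves the lemma. □

For $Z=X$ or $Y$, put $m_t^Z=E(f\mid Z^t)$. The next proof lets a few further observations absorb the side information, as in the pinning argument of Montanari (2008).

**Lemma 2.** *In the $\delta$-coupling of a tilted model of cost $H\ge1$, for $1\le t\le n$ and $\ell=\lfloor\delta t\rfloor$,*

$$E\|m_t^X-m_t^Y\|\le E\|m^X_{t+\ell}-m^X_t\|+E\|m^Y_{t+\ell}-m^Y_t\|+\frac C\delta\sqrt{\frac{H\log n}{t}}.$$

*Proof of Lemma 2.* The claim is trivial if $\delta t<1$, so assume $\delta t\ge1$. Then $\ell\ge\delta t/2$. We bound the distance from $E(f\mid X^t,Y^t)$ to each $m_t^Z$. Fix $Z$, drop the superscript, and construct $Z^*$ as in Lemma 1. Let $k$ be the bound in that lemma. For $s\ge0$, put

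$$\mathcal A_s=\sigma(\xi,Z^{t+B+s}),\qquad\mathcal B_s=\sigma(\xi,Z^{t+B+s},Z^*).$$

Since $\xi$ is independent of $(\omega,Z)$, we have $E(f\mid\mathcal A_s)=m_{t+B+s}$. By the equality in law in Lemma 1 and Jensen's inequality,

$$E\|E(f\mid X^t,Y^t)-m_t\|\le E\|E(f\mid\mathcal B_s)-E(f\mid\mathcal A_s)\|+E\|m_{t+B+s}-m_t\|.\tag{5}$$

The quantity $E\|m_{t+j}-m_t\|$ is nondecreasing in $j$. Also $EB\le\ell/4$, so $P(B>\ell/2)\le e^{-\ell/12}$ by Chernoff's bound. For $s\le\ell/2$, the last term of (5) is thus at most $E\|m_{t+\ell}-m_t\|+2e^{-\ell/12}$.

Let $g_s$ be the conditional density of $Z_{t+B+s+1}$ given $\omega$ and $\mathcal B_s$. It equals $f$ or $\rho_{t+B+s+1}f$, so $\sum_sE\|g_s-f\|^2\le2H$. Since $Q$ is $\mathcal A_0$-measurable, the conditional mutual information of $Z^*$ and $Z$ given $\mathcal A_0$ is at most $k$. The chain rule now gives

$$\sum_{s\ge0}E\,D\big(E(g_s\mid\mathcal B_s)\,\big\|\,E(g_s\mid\mathcal A_s)\big)\le k.$$

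By Pinsker's inequality, the first term on the right of (5), averaged over $0\le s\le\ell/2$, is at most $\sqrt{4k/\ell}+2\sqrt{4H/\ell}$. This and $2e^{-\ell/12}$ are both at most $C\delta^{-1}\sqrt{H\log n/t}$. Add the bounds for $Z=X$ and $Z=Y$. □

In Lemmas 3 and 4, $f$ is a random element of $F_b$, and $m_t=E(f\mid\mathcal A_t)$ for an arbitrary filtration. Lemma 3 makes up for the lack of uniform convexity of $L_1$.

**Lemma 3.** *If $r\ge\max(1/n,E\|f-m_a\|)$, then for all integers $w\ge1$ and $\ell\ge0$,*

$$\sum_{t=a}^{a+w-1}E\|m_{t+\ell}-m_t\|\le Cr\sqrt{w\ell\log n}.$$

*Proof of Lemma 3.* Let $g$ be the positive or the negative part of $f-m_a$, and put $M_t=E(g\mid\mathcal A_t)$. For $t\ge a$, $m_t-m_a$ is the difference of these two martingales, so it suffices to treat $M_t$. For nonnegative functions, let

$$G(p,q)=\int\Big(p\log\frac pq-p+q\Big)\ge\int(\sqrt p-\sqrt q)^2 .$$

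By the Cauchy–Schwarz inequality, $\|p-q\|^2\le2(\|p\|+\|q\|)G(p,q)$.

We have $E\|g\|\le r$. Since $g\le f$ or $g\le m_a$, Jensen's inequality gives $E\int g(g/u)^{1/b}\le b$. From $\log z\le\log n+z/n$ we get

$$E\int g\log(g/u)\le br\log n+b^2/n .$$

As $r\ge1/n$, it follows that $EG(g,ru)\le Cr\log n$.

The numbers $\psi_t=EG(M_t,ru)$ lie between $0$ and $EG(g,ru)$. The martingale property gives $EG(M_{t+\ell},M_t)=\psi_{t+\ell}-\psi_t$. Hence

$$\sum_tE\|M_{t+\ell}-M_t\|\le\sum_t\sqrt{4r(\psi_{t+\ell}-\psi_t)}\le\sqrt{4rw\ell\,EG(g,ru)}.\qquad\square$$

**Lemma 4.** *Let $\bar m=(m_1+\dots+m_n)/n$. Then $E\|f-m_t\|\le(2n/t)E\|f-\bar m\|$ for $1\le t\le n$.*

*Proof of Lemma 4.* Put $R_s=E(f-\bar m\mid\mathcal A_s)$ for $s\le n$, and $R_{n+1}=f-\bar m$. Then $R_{s+1}-R_s=(s/n)(m_{s+1}-m_s)$ for $s<n$, and $R_{n+1}-R_n=f-m_n$. Summation by parts gives

$$f-m_t=R_{n+1}-\frac ntR_t+\sum_{s=t+1}^n\Big(\frac n{s-1}-\frac ns\Big)R_s .$$

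The absolute values of the coefficients add up to $2n/t$, and $E\|R_s\|\le E\|f-\bar m\|$. □

The last lemma is a form of the chain rule argument of Barron (1987). We write $f_t(Y)$ for the Bayes estimate under the original prior $\Pi$, evaluated at $Y^t$.

**Lemma 5.** *Let $S\subset F_b$ have $\Pi(S)=\pi>0$. Consider a tilted model of cost $H\ge0$ in which $\omega=f$ has law $\Pi(\cdot\mid S)$. Then*

$$\Big(\sum_tE\|f_t(Y)-m_t^Y\|^2\Big)^{1/2}\le\sqrt{2H+2\log(1/\pi)}+\sqrt{2H}.$$

*Proof of Lemma 5.* The conditional density of $Y_{t+1}$ given $Y^t$ is $p_t=E(\rho_{t+1}f\mid Y^t)$. By (2), $\sum_tE\|p_t-m_t^Y\|^2\le2H$.

The sum $\sum_tE\,D(p_t\|f_t(Y))$ is the divergence of the law of $Y$ from $\int P_f\,\Pi(df)$. It is at most the divergence between the corresponding joint laws with $f$, which is at most $H+\log(1/\pi)$. Apply the inequalities of Pinsker and Minkowski. □

## 4. Proofs of Theorems 1–5

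*Proof of Theorem 1.* Put $H=c_0\varepsilon^6nr^2/\log^7n$, where $c_0\le1$ will be chosen small. We may assume $H\ge1$, and then $r\ge1/n$. Let $A_f$ be the event $\Phi(\bar f_n)>E_f\Phi(\bar f_n)+\varepsilon r$, and let

$$S=\{f\in F_b:\ E_f\bar J_n\le r,\ P_f(A_f)\ge e^{-H}\}.$$

We show that $\Pi(S)<e^{-H}$. Upper deviations then have probability at most $2e^{-H}$, and replacing $\Phi$ by $-\Phi$ completes the proof.

Suppose that $\Pi(S)\ge e^{-H}$. Draw $\omega=f$ from $\Pi(\cdot\mid S)$ and put $P_\omega=P_f(\cdot\mid A_f)$. This is a tilted model of cost $H$. Take its $\delta$-coupling, to which $E$ now refers. Put

$$\bar m^Z=\frac1n\sum_{t=1}^nm_t^Z,\qquad V=E\|\bar m^X-\bar m^Y\|.$$

Lemma 5 applies to $Y$, and with cost zero to $X$. It gives $E\|\bar f_n(Z)-\bar m^Z\|\le4\sqrt{H/n}\le\varepsilon r/8$ for both, if $c_0$ is small. Since $Y\in A_f$ and $X$ has law $P_f$,

$$\varepsilon r\le E\big(\Phi(\bar f_n(Y))-\Phi(\bar f_n(X))\big)\le V+\varepsilon r/4.\tag{6}$$

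Moreover, $E\|f-\bar m^X\|\le2r$, and hence $E\|f-\bar m^Z\|\le2r+V$ for both $Z$.

Let $T\le n$ be a power of two. By Lemma 4, $E\|f-m_T^Z\|\le2n(2r+V)/T$. Apply Lemma 3 with $a=w=T$ and $\ell=\lfloor2\delta T\rfloor$. Since $E\|m_{t+j}^Z-m_t^Z\|$ is nondecreasing in $j$,

$$\sum_{t=T}^{2T-1}E\|m^Z_{t+\lfloor\delta t\rfloor}-m_t^Z\|\le Cn(2r+V)\sqrt{\delta\log n}.$$

There are at most $C\log n$ such blocks. Averaging Lemma 2 over $t\le n$ therefore gives, for some $C_1\ge1$,

$$V\le C_1(2r+V)\sqrt{\delta\log^3n}+\frac{C_1}{\delta}\sqrt{\frac{H\log n}{n}}.$$

Choose $\delta=\varepsilon^2/(100\,C_1^2\log^3n)$. Then

$$V\le\frac\varepsilon{10}(2r+V)+100\,C_1^3\sqrt{c_0}\,\varepsilon r.$$

For small $c_0$ this implies $V\le\varepsilon r/2$, contradicting (6). □

*Proof of Theorem 2.* Fix an integer $b$ and take $\Phi(g)=\|g-f\|$. For $r\in\{2,1,1/2,\ldots\}$, put $\varepsilon=(2\log^8n/(cnr^2))^{1/6}$, with $c$ as in Theorem 1. For each $n$, there are $O(\log n)$ values of $r$ with $\varepsilon\le1$, and each of the corresponding events has probability at most $4/n^2$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. For each $n$, use the $r$ with $r/2<E_f\bar J_n\le r$. Fubini's theorem and a union over $b$ finish the proof. □

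*Proof of Theorem 3.* Let $g$ be any estimate based on $n$ points, and let $\Phi$ be a Lipschitz functional. Let $s$ be the sign of $\Phi(g)-E_f\Phi(g)$, and put $\theta=(s-E_fs)/2$, so that $|\theta|\le1$ and $E_f\theta=0$. With an independent random sign $\tau$, define

$$\omega=(f,\tau),\qquad dP_\omega=(1+\tau\theta)\,dP_f .$$

This is a tilted model of cost 1. Take its $\delta$-coupling with $\delta=\ell/n$. Given $f$, both $X$ and $Y$ have law $P_f$, and $X$ is independent of $\tau$. Therefore

$$\tfrac12E_f|\Phi(g)-E_f\Phi(g)|=E\big(\tau\Phi(g(Y))-\tau\Phi(g(X))\mid f\big)\le E\big(\|g(Y)-g(X)\|\mid f\big).\tag{7}$$

Now take $g=f_n$, and choose $\Phi$ nearly extremal for each $f$. Since $(f,Y)$ is distributed as $(f,X)$, we have $m_t^Z=f_t(Z)$ for both $Z$ and all $t$. The theorem follows from (7) and Lemma 2 with $t=n$. □

*Proof of Theorem 4.* We may assume $r\le2$. Split the set in the theorem into sets $S_a$, $N\le a<2N$, according to the first $a\ge N$ with $E_fJ_a\le r$. Suppose that $\pi=\Pi(S_a)>0$. Let $E$ and the posterior means $m_n$ refer to the prior $\Pi(\cdot\mid S_a)$, while $f_n$ keeps its meaning. Then

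$$E\|f-m_a\|\le E\|f-f_a\|+E\|E(f-f_a\mid X^a)\|\le2r.$$

Take $\ell=\lceil(N/r)^{2/3}\rceil\le N$. By Theorem 3 and Lemma 3,

$$\frac1N\sum_{n=a}^{2N-1}E\,\Delta(m_n,f)\le Cr\sqrt{\frac{\ell\log N}N}+C\frac{\sqrt{N\log N}}{\ell}\le C_2\,r^{2/3}N^{-1/6}\sqrt{\log N}.$$

Also, $\Delta(f_n,f)\le\Delta(m_n,f)+2E_f\|f_n-m_n\|$. Lemma 5 with $H=0$ gives

$$\frac2N\sum_{n=a}^{2N-1}E\|f_n-m_n\|\le\sqrt{8\log(1/\pi)/N}.$$

Let the constant in the theorem be $C_2+\sqrt8$. Since $r^{2/3}N^{-1/6}\ge N^{-1/2}$, the definition of $S_a$ forces

$$\sqrt{8\log(1/\pi)/N}\ge v+\sqrt{8\log N/N}.$$

Thus $\pi\le N^{-1}e^{-Nv^2/8}$. Sum over $a$. □

*Proof of Theorem 5.* Apply Theorem 4 with $v=\sqrt{24\log N/N}$ to all powers of two $r$ in $[N^{-1/2},2]$. By the Borel–Cantelli lemma, for almost every $f\in F_b$, all large $N$ and all these $r$, the average in Theorem 4 is at most $Cr^{2/3}N^{-1/6}\sqrt{\log N}$.

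Let $r_N=\min_{N\le n<2N}E_fJ_n$. Group the sample sizes according to $r/2<E_fJ_n\le r$, and sum a geometric series. This gives

$$\frac1N\sum_{n=N}^{2N-1}\frac{\Delta(f_n,f)}{E_fJ_n}\le\frac{C\sqrt{\log N}}{(\sqrt N\,r_N)^{1/3}}\to0 .$$

A nonnegative sequence whose averages tend to zero tends to zero along a set of density one. □

*The Brownian example.* Let $m$ be a power of two of order $n^{3/4}$. Isolating one level of Lévy's expansion, write

$$W(x)=W'(x)+m^{-1/2}\sum_{j=0}^{m-1}\zeta_j\,\phi(mx-j),\qquad\phi(x)=(\min(x,1-x))_+,$$

where the $\zeta_j$ are iid standard normal and independent of $W'$. Almost surely, for large $m$, we have $\sup|W'|\le\log\log m$ and $\max|\zeta_j|\le\log m$, and at least half of the $|\zeta_j|$ exceed $1/2$. Condition on such values of $W'$ and $|\zeta_j|$, so that only the signs are random.

All the resulting densities exceed $c/\log^2m$. Each differing sign with $|\zeta_j|>1/2$ contributes at least $cm^{-3/2}$ to the $L_1$ distance between their logarithms, whatever the normalizing constants. By Hoeffding's inequality, an $L_1$ ball of radius $cm^{-1/2}/\log^2m$ thus contains the densities of at most a fraction $e^{-cm}$ of the sign vectors.

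The likelihood ratio of the sample between any two sign vectors is at most $\exp(2nm^{-1/2}\log m)=e^{o(m)}$. So any estimate has error below that radius with conditional probability at most $e^{-cm+o(m)}$. The radius exceeds $2n^{-2/5}$ for large $n$. Markov's inequality and the Borel–Cantelli lemma give the bound stated in Sect. 2. □

## 5. Other Estimates, and Counterexamples

Lemma 1 also has a consequence that involves no prior and holds at every regular density. The fluctuation of any estimate can be exchanged for a reduction of its Kullback–Leibler risk.

**Theorem 6.** *Let $g$ be an estimate based on $n$ observations whose values are densities, and let $1\le\ell\le n$. There is an estimate $g^*$ based on $n+\ell$ observations such that, for every $b$ and every $f\in F_b$,*

$$E_fD(f\|g^*)\le(1+e^{-\ell/12})\,E_fD(f\|g)-\frac{\Delta(g,f)^2}{32}+\frac{Cn\log n}{\ell^2}.$$

Suppose that a sequence of estimates has finite Kullback–Leibler risk $R_n$ at a regular $f$, with $nR_n/\log n\to\infty$. If the mean absolute deviation of its $L_1$ error is of order $\sqrt{R_n}$, then a fixed fraction of its risk can be removed with $o(n)$ further observations.

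The final theorem concerns the limits of Theorems 2, 4 and 5. All its priors are on densities on $[0,1]$, and each assertion holds for $\Pi$-almost every $f$.

**Theorem 7.** *(A) Let $K$ be a large enough integer, let $N\ge K^3$, and put $r=\sqrt{K^3/N}$. There is a prior on $F_3$ such that, for all $N\le n<2N$,*

$$E_fJ_n\le3r\qquad\text{and}\qquad\Delta(f_n,f)\ge c\,r^{2/3}N^{-1/6}.$$

*(B) There is a prior on densities with values in $[1/2,2]$ such that $E_fJ_n\ge n^{-1/3}$ for all large $n$, while along a subsequence $J_n/E_fJ_n$ tends in distribution to the uniform law on $\{0,2\}$.*

*(C) There is a prior on densities with $\int f\log(1+f)\le C$ such that $E_fJ_n$ is of exact order $n^{-1/4}$ and*

$$\liminf_{n\to\infty}P_f(J_n\ge2E_fJ_n)>0 .$$

*Both assertions also hold for $\bar J_n$.*

By (A), Theorem 4 is sharp up to the factor $\sqrt{\log N}$ throughout the range $C/\sqrt N\le r\le1$. By (B), Theorem 5 needs its exceptional set, and Theorem 2 fails without averaging. By (C), regularity cannot be replaced by the logarithmic peak and tail conditions that appear in Theorem 9 of Devroye (1988).

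## 6. Proofs of Theorems 6 and 7

*Proof of Theorem 6.* We use the progressive mixture bound (Barron, 1987; Catoni, 2004). Let $Q$ be a prior on a family of densities $q_y$. Let $\hat q$ be the average of the posterior means after $0,1,\ldots,s$ iid observations from $f$. Then, for every probability measure $\mu$,

$$E_fD(f\|\hat q)\le\int D(f\|q_y)\,\mu(dy)+\frac{D(\mu\|Q)}{s+1}.\tag{8}$$

Take $Z=X$, $t=n$ and $\delta=\ell/n$ in Lemma 1, and draw $\xi$. If $B>\ell/2$, put $g^*=g(X)$. Otherwise, for each sample $y$ of size $n$, let $q_y$ be the density proportional to $\sqrt{g(X)g(y)}$, or $g(X)$ if this function vanishes almost everywhere. Put $g^*=\hat q$, using the measure $Q$ of Lemma 1 and the last $s=\lfloor\ell/2\rfloor$ of the $n+\ell$ observations. This construction involves neither $f$ nor $b$. By convexity, the randomization can be removed by averaging over $\xi$.

Fix $f\in F_b$ with $R=E_fD(f\|g)<\infty$, and fix $\Phi$. Use the tilted model in the proof of Theorem 3, and apply (8) with $\mu=\mathcal L(Z^*\mid\omega,\xi,X)$. On $B\le\ell/2$, this measure does not depend on the last $s$ observations. Hence

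$$E_fD(f\|g^*)\le e^{-\ell/12}R+E\,D(f\|q_{Y^n})+Cn\log n/\ell^2.$$

We have

$$D(f\|q_{Y^n})=\tfrac12D(f\|g(X))+\tfrac12D(f\|g(Y))+\log\int\sqrt{g(X)g(Y)}.$$

The first two terms together have mean $R$. Since $(\int\sqrt{pq})^2\le1-\|p-q\|^2/4$ for densities, the last term is at most $-\|g(X)-g(Y)\|^2/8$. Apply (7) and take the supremum over $\Phi$. □

*Proof of Theorem 7.* Parts (A) and (B) use the all-or-nothing effect for nearly orthogonal signals (see Niles-Weed and Zadik, 2020). The signals are combined as in the superposition codes of Joseph and Barron (2012).

A *block* of amplitude $a$ and size $M$ consists of Rademacher functions $\chi_1,\ldots,\chi_M$ and a uniform random index $\vartheta$. It contributes the factor $1+a\chi_\vartheta$ to $f$. Different blocks use disjoint sets of Rademacher functions and independent indices. Then $f_n$ is the product of the factors $1+a\sum_iw_i\chi_i$, where

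$$w_i=\frac{\Lambda_i}{\sum_j\Lambda_j},\qquad\Lambda_i=\prod_{s\le n}(1+a\chi_i(X_s)).$$

Put $U=w_\vartheta$ and $L=\log\Lambda_\vartheta$. For $v>0$,

$$P_f(L\ge\log M+v,\ U<1-e^{-v/2})\le e^{-v/2},\qquad P_f(L\le\log M-v,\ U>e^{-v/2})\le e^{-v/2}.\tag{9}$$

The first event implies $\sum_{i\ne\vartheta}\Lambda_i>Me^{v/2}$, and each summand has mean one. The second implies $M^{-1}\sum_i\Lambda_i<e^{-v/2}$. This average is the likelihood ratio of the mixture over $\vartheta$ to the uniform law, so it is below $e^{-v/2}$ with probability at most $e^{-v/2}$ under the mixture. By symmetry, the same holds for each $\vartheta$.

The variable $L$ is an affine function of a binomial $(n,(1+a)/2)$ variable. Its mean is $n\mu(a)$ with $0<\mu(a)\le a^2$, and its variance is $(1+o(1))na^2$ as $a\to0$.

(A) Take $K$ blocks of amplitude $a=K/\sqrt N=r^{2/3}N^{-1/6}$ and sizes

$$M_j=\lceil\exp(N(1+j/K)\mu(a))\rceil,\qquad1\le j\le K.$$

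Then $\int f^2=(1+a^2)^K\le e^{r^2}\le e$. Since $u\ge1/8$ on $[0,1]$, Jensen's inequality gives $\int f(f/u)^{1/3}\le(8e)^{1/3}<3$. Also, $\|f-1\|$ and $\|f_n-1\|$ are at most $\sqrt{e^{r^2}-1}$, so $J_n\le3r$.

For each $N\le n<2N$, some block satisfies $|n\mu(a)-\log M_j|\le K+1$. In that block, $L$ has standard deviation at least $K/2$. By the Berry–Esseen theorem and (9) with $v=K$, the events $U\ge3/4$ and $U\le1/4$ both have probability at least $c$. The Lipschitz functional $\Phi(g)=\int g\chi_\vartheta$ takes the value $aU$ at $f_n$. Hence $\Delta(f_n,f)\ge ca$.

(B) For $j\ge2$, put $a_j=2^{-j^2}$ and $n_j=a_j^{-4}$, and take a block of amplitude $a_j$ and size $M_j=\lceil\exp(n_j\mu(a_j))\rceil$. The infinite product lies in $[1/2,2]$. The $L_1$ error in the $j$-th factor is exactly $a_j(1-U_j)$, so for each $k$,

$$a_k(1-U_k)\le J_n\le\sum_ja_j(1-U_j).$$

Let $n=n_k$. The terms with $j>k$ add up to $o(a_k)$. For $j<k$,

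$$E_f(1-U_j)\le\sum_{i\ne\vartheta}E_f\sqrt{\Lambda_i/\Lambda_\vartheta}\le M_j(1-a_j^2/4)^{n_k}\le2e^{-\sqrt{n_k}/8}.$$

By the central limit theorem and (9), $U_k$ tends in distribution to the uniform law on $\{0,1\}$. This gives the limit law along $n_k$.

By symmetry, $E_fU_k=E\sum_iw_i^2$, which is nondecreasing in $n$ because each $w_i$ is a martingale. Hence, for $n_{k-1}<n\le n_k$ and large $k$, we have $E_fJ_n\ge a_k/3\ge n^{-1/3}$.

(C) Partition $[0,1]$ into intervals $I_j$ and $I_j'$, $j\ge1$, of lengths $p_j=\beta2^{-j/4}$ and $q_j=\beta2^{-j}$, where $\beta$ is a normalizing constant. Let $M_j=\lceil\exp(2^{4j/5})\rceil$, and let the $\vartheta_j$ be independent and uniform on $\{1,\ldots,M_j\}$. On $I_j$, put $f=1+\chi_{\vartheta_j}$, using the Rademacher functions of $I_j$. Cut $I_j'$ into $M_j$ equal pieces, and let $f$ equal $M_j$ on piece number $\vartheta_j$ and zero on the others. Then

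$$\int f\log(1+f)\le\log3+\sum_jq_j\log(1+M_j)<\infty.$$

One observation in $I_j'$ reveals $\vartheta_j$, so $E_fJ_n\le2\sum_j(p_j+q_j)e^{-nq_j}$. It follows that $E_fJ_n$ and $E_f\bar J_n$ are at most $C_3n^{-1/4}$.

Fix a constant $A$, and for large $n$ choose $j$ with $A\le nq_j<2A$. If $A$ is large enough, then $p_j\ge4C_3n^{-1/4}$. With probability at least $e^{-2A}-o(1)$, no observation falls in $I_j'$, and the number $\nu$ falling in $I_j$ is at most $2np_j=O(2^{3j/4})$.

Given these counts, the number of wrong indices compatible with the data is binomial $(M_j-1,2^{-\nu})$, and it tends to infinity in probability. When it is positive, the posterior weight of $\vartheta_j$ is at most $1/2$ at every time $t\le n$. Then $\int_{I_j}(f-f_t)\chi_{\vartheta_j}\ge p_j/2$ for all $t\le n$. So $J_n$ and $\bar J_n$ are both at least $2C_3n^{-1/4}$ with probability at least $e^{-2A}-o(1)$, which proves both assertions. □
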